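# When Group-Level Imitation Stabilizes or Destroys Cooperation in the Optional Public Goods Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the optional Public Goods Game, cooperators, defectors and loners cycle neutrally around a fixed point. Simulations with two groups suggest that confining imitation to groups can damp these cycles. We determine the global behavior of the deterministic model, throughout the cyclic regime of the game, for a continuum of groups whose initial compositions follow an arbitrary Dirichlet law. The phase depends on two numbers only: the initial share $\phi_0$ of cooperators among participants, and its equilibrium value $\phi^*$. If $\phi_0$ lies below both $\phi^*$ and $1/2$, every group converges. If it lies above both, the oscillations grow and the time-averaged fraction of cooperators tends to zero. In between, there are either sustained oscillations or bistability. With an explicit replacement for $\phi_0$, the same diagram holds for two groups of equal size and, off its boundaries, for any finite number of slightly different groups. For arbitrary finite collections of groups, we give explicit stability tests for the fixed point and for the boundary cycle.

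---

Explaining why costly cooperation survives is one of the oldest tasks of evolutionary game theory [1,2]. Voluntary participation is among the simplest answers. Hauert, De Monte, Hofbauer and Sigmund [3,4] showed that when players may opt out of a Public Goods Game (PGG), the three resulting strategies follow closed orbits. Cooperation then survives, but only marginally, since a small change in the model may turn these orbits into inward or outward spirals.

One natural change concerns who imitates whom. Masuda [5] found that unequal adaptation rates damp cyclic competition, by a local analysis of the Rock-Scissors-Paper game and by simulations of the optional PGG. Global results for populations divided into communities are known for potential games [6], and recurrence results for zero-sum games [7]. The optional PGG belongs to neither class.

The closest work is that of Bousseyroux, Zérah and Benzaquen [8]. In their model everyone plays with everyone, but each player imitates only members of their own group. For two groups, they identified conserved quantities and mapped numerically the region in which the fixed point is linearly stable. They concluded that cooperation is stabilized unless a group is initially too polarized. They left open the dynamics with more groups and the scaling of relaxation times. To our knowledge, no global convergence theorem has been proved for this model, even with two groups.

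In the present work, we obtain the global phase diagram for a continuum of Dirichlet-distributed groups, for two groups of equal size, and for finitely many slightly different groups. Arbitrarily small differences between groups can produce either global convergence or the loss of cooperation. The proof turns the model into an oscillator with friction. We compare the two halves of each oscillation, following Filippov's method for Liénard equations [9]. For Dirichlet groups, we find the sign of the friction by single-crossing arguments from the theory of total positivity [10].

***Model.*** We use the model of Ref. [8]. Group $i$ contains positive fractions $x_i,y_i,z_i$ of cooperators, defectors and loners. We write $\langle\cdot\rangle$ for the average over groups, weighted by size, and set $x=\langle x_i\rangle$, $y=\langle y_i\rangle$, $z=\langle z_i\rangle$. In suitable time units,

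$$\dot x_i=x_i(P^x-P_i),\qquad \dot y_i=y_i(P^y-P_i),\qquad \dot z_i=z_i(P^z-P_i),\tag{1}$$

where $P_i=x_iP^x+y_iP^y+z_iP^z$. For games of $m$ players with multiplication factor $r$ and loner payoff $\sigma$, the payoffs are [4,8]

$$P^y=\sigma z^{m-1}+\frac{rx}{1-z}\Big(1-\frac{1-z^m}{m(1-z)}\Big),\qquad P^x=P^y-f(z),\qquad P^z=\sigma,\tag{2}$$

with

$$f(z)=1+(r-1)z^{m-1}-\frac{r(1-z^m)}{m(1-z)}.$$

We always work in the cyclic regime $2<r<m$, $0<\sigma<r-1$. Let $\phi=x/(x+y)$ be the share of cooperators among participants. The three payoffs coincide exactly when $z$ is the unique zero $z^*\in(0,1)$ of $f$ and $\phi$ equals

$$\phi^*=\frac{\sigma}{r-1}.$$

We consider two kinds of populations. A *finite population* has finitely many groups, each of them large, with arbitrary sizes and compositions. A *Dirichlet population* is a continuum of groups whose initial compositions have density proportional to $x_i^{\theta_x-1}y_i^{\theta_y-1}z_i^{\theta_z-1}$, with $\theta_x,\theta_y,\theta_z>0$. This is the standard law for differences between groups produced by neutral drift and migration [11]. It includes the uniform law on the simplex.

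Set $c_i=x_i(0)/z_i(0)$ and $d_i=y_i(0)/z_i(0)$. The solution of Eqs. (1) has the exponential form familiar from selection dynamics [12]:

$$x_i:y_i:z_i=c_ie^a:d_i:e^b,\qquad \dot a=P^x-P^y,\quad \dot b=P^z-P^y.\tag{3}$$

The $(a,b)$ plane consists of all interior states that share the conserved ratios of Ref. [8]. A *trajectory* means any solution in this plane. The prescribed initial condition is the point $(0,0)$.

The plane contains one fixed point. We say that a trajectory *converges* if it tends to this point, in which case every group converges. It *collapses* if it winds around this point forever and

$$\min(x,y,z)\to0,\qquad \frac1T\int_0^T z\,dt\to1.$$

***Phase Diagram.*** Our main result is the following (see Section C in SI).

**Theorem 1.** *Consider a Dirichlet population, and let $\phi_0=\theta_x/(\theta_x+\theta_y)$ be the initial value of $\phi$. If $\phi_0=\phi^*=1/2$, every non-constant trajectory is periodic. In all other cases the following table holds.*

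| Phase | Condition | Dynamics |
|---|---|---|
| I. Stabilization | $\phi_0\le\min(\phi^*,\frac12)$ | Every trajectory converges. |
| II. Collapse | $\phi_0\ge\max(\phi^*,\frac12)$ | Every non-constant trajectory collapses. |
| III. Oscillation | $\phi^*<\phi_0<\frac12$ | The fixed point is a source. Every other trajectory is periodic or approaches a periodic orbit. |
| IV. Bistability | $\frac12<\phi_0<\phi^*$ | The fixed point is a sink. All trajectories starting outside some compact set collapse. A periodic orbit exists. |

The phase does not depend on $m$, on the initial fraction of loners, or on how strongly the groups differ.

When $\theta_x=\theta_y$, as for the uniform law, the theorem becomes a majority rule. Cooperation is stabilized if cooperators outnumber defectors at equilibrium, that is, if

$$r<1+2\sigma,$$

and it collapses if $r>1+2\sigma$.

***Analytical Results.*** Theorem 1 rests on a general description of the dynamics. Define

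$$s=-\langle\log z_i\rangle,\qquad H=b-\phi^*a,$$

$$g(z)=(r-1)(1-z^{m-1}),\qquad Q(z)=\frac{f(z)+g(z)}{(1-z)g(z)},\qquad R(z)=Q(z)-\frac1{1-z}.$$

Then $(a,s)$ are global coordinates and $Q'>0$. After a change of time, the dynamics become (see Section A in SI)

$$\frac{da}{d\tilde t}=-R(z),\qquad \frac{ds}{d\tilde t}=\phi-\phi^*.\tag{4}$$

Three quantities control this system. The first is

$$\Gamma=\frac{\langle y_iz_i\rangle}{y}-\frac{\langle x_iz_i\rangle}{x}.$$

It is the fraction of loners in the group of an average defector, minus the same fraction for an average cooperator. We write $\Gamma^*$ for its value at the fixed point.

The second concerns the edges of the simplex. Let $Z_x(s)=\langle(1+\kappa c_i)^{-1}\rangle$, where $\kappa>0$ solves $\langle\log(1+\kappa c_i)\rangle=s$. Define $Z_y(s)$ in the same way with $d_i$ in place of $c_i$, and put

$$\Delta=\int_0^\infty\big[Q(Z_x(s))-Q(Z_y(s))\big]\,ds.$$

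For the third, call two states *matched* if they have the same $s$ and the same $H$, with $a_-<a_+$. Denote their fractions of loners by $z_-$ and $z_+$. The difference $z_+-z_-$ gives the sign of the friction (see Section B in SI).

**Theorem 2.** *In any finite or Dirichlet population, every trajectory converges, is periodic, approaches a periodic orbit, or collapses. Moreover:*

*(a) The Jacobian at the fixed point has positive determinant and trace $-g(z^*)Q'(z^*)x^*y^*\,\Gamma^*$. The fixed point is thus a sink if $\Gamma^*>0$ and a source if $\Gamma^*<0$.*

*(b) The integral $\Delta$ converges absolutely. If $\Delta>0$, no trajectory collapses. If $\Delta<0$, every trajectory starting outside some compact set collapses.*

*(c) If $z_+>z_-$ for all matched pairs, every trajectory converges. If $z_+<z_-$ for all of them, every non-constant trajectory collapses. If $z_+=z_-$ for all of them, every non-constant trajectory is periodic.*

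These criteria show that the table extends beyond Dirichlet laws (see Section D in SI). For two groups of relative sizes $\alpha$ and $1-\alpha$, we use the conserved ratios $q_{x,y}=x_2y_1/(y_2x_1)$ and $q_{x,z}=x_2z_1/(z_2x_1)$ of Ref. [8].

**Theorem 3.** *(a) Consider two groups. If $q_{x,y}=1$, every non-constant trajectory is periodic. Otherwise set*

$$\phi_0=\frac{\big(\alpha+(1-\alpha)q_{x,z}\big)(q_{x,y}-q_{x,z})}{q_{x,z}(q_{x,y}-1)}.\tag{5}$$

*For every $\alpha\in(0,1)$, $\Gamma^*$ has the sign of $\phi^*-\phi_0$. The dynamics are those of phase I if $\phi_0\le0$, and those of phase II if $\phi_0\ge1$. For $\alpha=1/2$, all the conclusions of Theorem 1 hold with this $\phi_0$.*

*(b) Consider finitely many groups of fixed sizes, with $c_i=\bar c\,e^{\varepsilon\xi_i}$ and $d_i=\bar d\,e^{\varepsilon\eta_i}$, where the numbers $\xi_i-\eta_i$ are not all equal. Using size-weighted moments, set*

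$$\phi_0=\frac{\operatorname{Cov}(\eta,\eta-\xi)}{\operatorname{Var}(\eta-\xi)}.$$

*If $\phi_0\notin\{\phi^*,1/2\}$, the table of Theorem 1 holds for all sufficiently small $\varepsilon>0$.*

Finally, stabilization requires neither infinitely many groups nor perfect separation between them (see Section E in SI).

**Proposition 4.** *(a) Draw the initial compositions of $k$ equal groups independently from a Dirichlet law, with $\phi_0$ as in Theorem 1, and let $k\to\infty$. If $\phi_0\le1/2$ and $\phi_0<\phi^*$, the solution converges with probability tending to one. If $\phi_0\ge1/2$ and $\phi_0>\phi^*$, then for each $\delta>0$ the probability that $\limsup_{t\to\infty}\min(x,y,z)\le\delta$ tends to one.*

*(b) In a finite population, let players imitate in proportion to positive payoff differences, and choose their role model from the whole population with probability $\rho<1$. Every interior state with global fractions $(x^*,y^*,z^*)$ and $\Gamma>0$ is Lyapunov stable, and nearby solutions tend to rest points with those global fractions. An initial condition that leads to such a state for $\rho=0$ leads to such a rest point for all small $\rho$.*

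***Discussion.*** Theorem 2(a) identifies the mechanism. Small oscillations are damped when defectors meet more loners as role models than cooperators do. It also answers the question of Ref. [8] on characteristic times. Near a neutral boundary the eigenvalues are complex, so the linear relaxation time is $2/\big(g(z^*)Q'(z^*)x^*y^*|\Gamma^*|\big)$.

Theorem 3 explains the numerical findings of Ref. [8]. Their second neutral branch is the curve $\phi_0=\sigma/(r-1)$. It does not involve $m$, and the stable region grows when $\sigma$ increases or $r$ decreases. The condition $\phi_0\le0$ reads $1<q_{x,y}\le q_{x,z}$ or $q_{x,z}\le q_{x,y}<1$, so the convergence observed in these regions is global. The three examples of their Fig. 1 have $\phi^*=1/3$ and $\phi_0\approx-0.20$, $0.35$ and $1$. This agrees with the convergent, almost neutral and heteroclinic behaviors shown there.

The results also correct that picture in two ways. First, linear stability does not always decide the outcome. For two equal groups with $\phi^*\ne1/2$, either phase III or phase IV fills an open set of conserved ratios. Second, collapse does not require polarization, since it occurs for arbitrarily similar groups. For a continuum of uniformly distributed groups, the parameters $r=4$, $\sigma=1$ of that figure lead to collapse.

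We have not determined the number of periodic orbits in phases III and IV. For a general finite population, including two unequal groups with $0<\phi_0<1$, we obtain tests rather than a full phase portrait. Mutation and demographic noise lie outside the model.

In conclusion, for Dirichlet populations, group-level imitation stabilizes cooperation when cooperators start sufficiently rare among participants, and destroys it when they start sufficiently common.

---

## Supplemental material

Throughout, $\phi_i=x_i/(x_i+y_i)$, and $C$ denotes a positive constant that may change from line to line.

### A: proof of equations (4)

**Payoffs.** The definitions give

$$f+g=r\Big(1-\frac{1-z^m}{m(1-z)}\Big)=\frac rm\sum_{j=1}^{m-1}(1-z^j).$$

Hence $P^y=\sigma z^{m-1}+\phi(f+g)$, and

$$\phi P^x+(1-\phi)P^y-P^z=g(z)(\phi-\phi^*).\tag{6}$$

The function

$$n(z):=1+\frac fg=\frac r{m(r-1)}\sum_{j=1}^{m-1}\frac{1+\dots+z^{j-1}}{1+\dots+z^{m-2}}$$

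is smooth on $[0,1]$. For $j\le m-2$, the reciprocal of the $j$-th fraction is $1+(1+\dots+z^{m-2-j})/(z^{-1}+\dots+z^{-j})$, which is increasing. Thus $n'<0$ on $(0,1)$. Also

$$n(0)=\frac{r(m-1)}{m(r-1)}>1,\qquad n(1)=\frac r{2(r-1)}<1.$$

So $R=(n-1)/(1-z)$ has a single zero $z^*$, where it changes sign from positive to negative, and $R'(z^*)<0$.

The function $Q=n/(1-z)$ is a non-constant polynomial with positive coefficients divided by $1-z^{m-1}$. Since $n$ is smooth,

$$0<Q'(z)\le C(1-z)^{-2}.\tag{7}$$

**Coordinates.** By Eq. (3),

$$s=\big\langle\log\big(1+(c_ie^a+d_i)e^{-b}\big)\big\rangle.$$

This is finite because $\log c_i$ and $\log d_i$ are integrable. All derivatives of the integrand are polynomials in $x_i,z_i$, so we may differentiate under the average.

The gradient of $s$ in $(a,b)$ is $(x,-(1-z))$. Its Hessian is the average within-group covariance matrix of the indicators of cooperating and of opting out, and is positive definite. At fixed $a$, $s$ decreases from $\infty$ to $0$ as $b$ increases. Thus $(a,s)\in\mathbb R\times(0,\infty)$ are global coordinates. From now on, partial derivatives refer to these coordinates. We have

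$$\partial_ab=\phi,\qquad \partial_sb=-\frac1{1-z},\qquad \partial_s\phi=-\frac{\partial_az}{(1-z)^2}.\tag{8}$$

Differentiating the identity $s(a,b(a,s))=s$ twice shows that $(1-z)\nabla^2b$ is congruent to the Hessian of $s$. So $\nabla^2b$ is positive definite, and in particular $\partial_a\phi>0$.

The chain rule gives $\partial_az=-\langle x_iz_i\rangle+\phi\langle(1-z_i)z_i\rangle$. Equivalently,

$$\partial_az=\frac{xy}{1-z}\,\Gamma=-\frac{\langle\!\langle(1-z_i)(1-z_j)(z_i-z_j)(\phi_i-\phi_j)\rangle\!\rangle}{2(1-z)},\tag{9}$$

where $i$ and $j$ are averaged independently.

Finally, Eq. (6) gives

$$\dot s=x\dot a-(1-z)\dot b=(1-z)g\,(\phi-\phi^*),\qquad \dot a=-f=-(1-z)g\,R.$$

Setting $d\tilde t=(1-z)g\,dt$ proves Eqs. (4). Solutions exist for all $t$ because the vector field in Eq. (3) is bounded. ∎

### B: proof of Theorem 2

**Step 1: uniform estimates.** We use the following property. There is an integrable function $\psi$, tending to $0$ at $\pm\infty$, such that

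$$\sup_s|\phi(a,s)-\mathbf 1_{a>0}|+\int_0^\infty|\partial_s\phi(a,s)|\,ds\le\psi(a).\tag{10}$$

For Dirichlet populations it is proved in Step 1 of Section C, from Section A alone.

For a finite population, $|\phi_i-\mathbf 1_{a>0}|\le Ce^{-|a|}$, and $\phi$ is a weighted mean of the $\phi_i$. The odds $z_i/(1-z_i)=e^b/(c_ie^a+d_i)$ of different groups have bounded ratios. Hence $z\le Ce^{-s}$, $1-z_i\le C(1-z)$ and $|z_i-z_j|\le Cz(1-z)$. Equations (8) and (9) give $|\partial_s\phi|\le Ce^{-s-|a|}$, which proves (10).

By (8) and (10),

$$b(a,s)=b(0,s)+\max(a,0)+O(1)\tag{11}$$

uniformly, and $b-\max(a,0)$ has finite limits as $a\to\pm\infty$. It follows that $z(+\infty,s)=Z_x(s)$ and $z(-\infty,s)=Z_y(s)$.

Moreover, the log-odds of $z_i$ differ from $b(0,s)$ by at most $C+|\log c_i|+|\log d_i|$. So, uniformly in $a$, $z\to0$ as $s\to\infty$, and $z$ stays away from $1$ when $s$ stays away from $0$. We also have $1-z\le s$, since $1-z_i\le-\log z_i$.

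By (7), (8) and (10),

$$|Q(z(a,s))-Q(z(0,s))|\le\omega(s):=C\int_{\mathbb R}|\partial_s\phi|\,da,\qquad \Omega:=\int_0^\infty\omega\,ds<\infty.\tag{12}$$

In particular, $\Delta$ converges absolutely.

**Step 2: the fixed point.** At fixed $s$, the function $H$ is strictly convex in $a$ and tends to $+\infty$ at both ends. Its minimizer $\hat a(s)$ is smooth, and is bounded by (10). The graph $\mathcal N$ of $\hat a$ is the curve $\phi=\phi^*$.

Let $\hat H(s)$ and $\hat z(s)$ be the values of $H$ and $z$ on $\mathcal N$. Then $\hat H'=-1/(1-\hat z)$, and $\hat H''>0$ because $\nabla^2b$ is positive definite. Thus $\hat z$ decreases strictly from $1$ to $0$. There is therefore exactly one fixed point, at a level $s^*$.

By (8), the Jacobian of (4) at this point has determinant $-R'(z^*)(1-z^*)^2\det\nabla^2b>0$. Its trace is

$$-R'\partial_az+\partial_s\phi=-Q'\partial_az.$$

Multiplying by $(1-z^*)g(z^*)$ and using (9) proves (a).

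**Step 3: an approximate energy.** Define

$$E=b(a,s)-b(0,s)-\phi^*a+U(s),\qquad U(s)=\int_1^sR(z(0,s'))\,ds'.$$

For a single group, this is a version of the constant of motion of Ref. [4]. The integrand tends to $R(0)>0$ as $s'\to\infty$, and is at most $-1/(Cs')$ near $0$. So $U\to\infty$ at both ends. By (11),

$$E=\max(a,0)-\phi^*a+U(s)+O(1),\tag{13}$$

and $E$ has compact sublevel sets. Along trajectories, (4) and (8) give

$$dH=-Q(z)\,ds,\qquad dE=\big[Q(z(0,s))-Q(z)\big]\,ds.\tag{14}$$

The variable $s$ increases to the right of $\mathcal N$ and decreases to its left. By (12), $E$ varies by at most $\Omega$ on any arc that stays on one side. The flow crosses the lower branch $\mathcal N^-=\mathcal N\cap\{s<s^*\}$ transversally from left to right, and the upper branch from right to left. Call an arc between consecutive crossings of $\mathcal N^-$ a *turn*.

Consider a forward or backward half-trajectory. If it eventually stays on one side, it is bounded and $s$ is monotone. Its limit set is then invariant and lies in a line $s=\text{const}$, so it is the fixed point. Otherwise it makes infinitely many turns, and its crossing levels $s_n$ on $\mathcal N^-$ are monotone by the Jordan curve theorem. If $s_n\to0$, then $E\to\infty$, and we say that it *escapes*. If not, $E$ is bounded.

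No non-constant trajectory tends to the fixed point in both time directions. This is clear for a sink or a source. If the eigenvalues are imaginary, nearby trajectories wind around the fixed point, and a monotone sequence $s_n<s^*$ cannot tend to $s^*$ at both ends.

By the Poincaré–Bendixson theorem, the limit set of a bounded half-trajectory is therefore the fixed point or a periodic orbit.

**Step 4: escape implies collapse.** An escaping trajectory leaves every compact set, so $\min(x,y,z)\to0$ by Step 1. Let $E_n\to\infty$ be its energy at the start of the $n$-th turn. Then $|E_{n+1}-E_n|\le2\Omega$.

Fix $\bar s$ such that $z\le z^*/2$ whenever $s\ge\bar s$, and take a small $\delta>0$. For large $n$, we estimate the original time $t$ spent in three regions, with $C$ independent of $\delta$.

- In $\{s\ge\bar s\}$, we have $\dot a=-f(z)\le-1/C$, and $|a|\le CE_n$ by (13). The turn spends time at most $CE_n$ there.
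- In $\{\delta\le s\le\bar s\}$, we have $|a|\ge E_n/2$ by (13). By Step 1, $|\dot s|$ is bounded below, so the time spent there is bounded independently of $n$.
- During the preceding stay in $\{s<\delta\}$, $a$ passes from a negative value to at least $E_n/2$. Its speed is $|f(z)|\le C(1-z)\le C\delta$. This stay lasts at least $E_n/(C\delta)$.

The times at which $s\ge\delta$ thus have upper density at most $C\delta$. At all other times $1-z<\delta$. Letting $\delta\to0$ shows that the time average of $z$ tends to $1$. This proves the first sentence of the theorem.

**Step 5: the boundary cycle.** Let the initial energy of a turn tend to infinity. Since $\hat a$ is bounded, (13) shows that its two end levels tend to $0$ and its top level tends to $\infty$. At each fixed $s$, $a\to+\infty$ on the right arc and $a\to-\infty$ on the left arc. By (12), (14) and dominated convergence, the change of $E$ over the turn tends to $-\Delta$.

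If $\Delta>0$, forward escape is therefore impossible. If $\Delta<0$, backward escape is impossible. In that case, a trajectory of large energy cannot approach the fixed point within one turn, and it gains at least $|\Delta|/2$ per turn. It therefore escapes. This proves (b).

**Step 6: comparing the two halves of a turn.** Write $H-\hat H=(a-\hat a)^2h$, with $h$ smooth and positive, and put $v=(a-\hat a)\sqrt{2h}$. Then $v\,\partial_av=\phi-\phi^*$ and $\partial_av>0$. So $(s,v)$ are smooth global coordinates, in which the matched pairs are the points $(s,\pm v)$.

By (14), after dividing the vector field (4) by $\partial_av$, we obtain the oscillator

$$s'=v,\qquad v'=-G(s,v),\qquad G=Q(z)-\frac1{1-\hat z(s)}.\tag{15}$$

For $v>0$, $G(s,v)-G(s,-v)$ has the sign of $z_+-z_-$.

Consider a turn that starts at level $s_0$, reaches the top level $s_{\max}$ and ends at level $s_1$. Write its right arc as $v=v_+(s)$ and its left arc as $v=-v_-(s)$. On the interval $I=[\max(s_0,s_1),s_{\max}]$, set $D=(v_+^2-v_-^2)/2$. Then

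$$\frac{dD}{ds}=-\big[G(s,v_+)-G(s,-v_+)\big]+\ell(s)D,$$

where $\ell D=G(s,-v_-)-G(s,-v_+)$, and $\ell=0$ wherever $D=0$.

Since $G$ is locally Lipschitz, $|\ell|\le C/(v_++v_-)$. This is integrable on $I$, because $\int ds/v_+$ is the finite time that (15) takes to traverse the right arc. As $D(s_{\max})=0$, an integrating factor shows the following. If $z_+-z_-$ is always positive, always negative or always zero, then $D$ has that same sign at the left end of $I$. Hence $s_1>s_0$, $s_1<s_0$ or $s_1=s_0$, respectively.

In the first case there is no periodic orbit and no forward escape, so every trajectory converges.

In the second case, the same reasoning shows that every trajectory tends to the fixed point backward in time. By Step 3, every non-constant trajectory then escapes forward.

In the third case, $\partial_az=0$ on $\mathcal N$, so the eigenvalues are imaginary. Every non-constant trajectory therefore makes a turn, and that turn closes. This proves (c). ∎

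**From signs to the table.** The conclusions of Theorem 1 follow from three statements:

- **(S1)** $\Gamma^*$ has the sign of $\phi^*-\phi_0$.
- **(S2)** $Z_x(s)-Z_y(s)$ has the sign of $\frac12-\phi_0$, for every $s$.
- **(S3)** For all matched pairs, $z_+=z_-$ if $\phi_0=\phi^*=\frac12$. Otherwise, $z_+>z_-$ under the condition of row I, and $z_+<z_-$ under that of row II.

Indeed, (S3) gives rows I and II and the periodic case. In row III, $\Gamma^*<0<\Delta$, so a non-constant trajectory neither converges nor collapses. In row IV, $\Delta<0<\Gamma^*$, and parts (a) and (b) apply. Backward in time, a non-constant trajectory then neither escapes nor tends to the sink, so a periodic orbit exists.

These three statements involve the game only through $\phi^*$. Exchanging the labels of cooperators and defectors replaces $(a,b,\phi^*)$ by $(-a,b-a,1-\phi^*)$. It preserves $s$, $z$ and $H$, and it swaps $z_+$ with $z_-$ and $Z_x$ with $Z_y$. In each setting below it also replaces $\phi_0$ by $1-\phi_0$. The inequality for row II therefore follows from the one for row I.

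### C: proof of Theorem 1

Write $c_i=W_x/W_z$ and $d_i=W_y/W_z$, where $W_x,W_y,W_z$ are independent Gamma variables with unit scale and shapes $\theta_x,\theta_y,\theta_z$. Put

$$u=a-b,\qquad w=-b,\qquad \lambda(\tau)=\log(1+e^\tau),$$

$$\Lambda(\tau)=\theta_x\lambda(\tau+u)+\theta_y\lambda(\tau+w).$$

The functions $\lambda$, $\lambda'$ and $\lambda''$ are positive and strictly log-concave. For $A,B>0$,

$$\log\Big(1+\frac AB\Big)=\int_{\mathbb R}e^{-Be^\tau}(1-e^{-Ae^\tau})\,d\tau,\qquad \frac A{A+B}=\int_{\mathbb R}Be^\tau e^{-Be^\tau}(1-e^{-Ae^\tau})\,d\tau.$$

Take $A=W_xe^u+W_ye^w$ and $B=W_z$, and average. This gives

$$s=\int e^{-\theta_z\lambda}(1-e^{-\Lambda})\,d\tau,\qquad 1-z=\theta_z\int\lambda'e^{-\theta_z\lambda}(1-e^{-\Lambda})\,d\tau.\tag{16}$$

We use the following fact three times.

**Crossing principle.** *Let $h$ be bounded, continuous and not identically zero, with $\int e^{-\theta_z\lambda}h=0$, the integral converging absolutely. If there are no $\tau_1<\tau_2$ with $h(\tau_1)<0<h(\tau_2)$, then $\int\lambda'e^{-\theta_z\lambda}h<0$.*

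Indeed, there is then a point $\tau_0$ with $h\ge0$ to its left and $h\le0$ to its right. Since $\lambda'$ is strictly increasing, $\int(\lambda'-\lambda'(\tau_0))e^{-\theta_z\lambda}h<0$.

**Step 1: proof of (S1) and of (10).** At fixed $s$,

$$\partial_a\Lambda=\theta_x(1-\phi)\lambda'(\tau+u)-\theta_y\phi\,\lambda'(\tau+w).$$

If $a=u-w>0$, the ratio $\lambda'(\tau+u)/\lambda'(\tau+w)$ decreases strictly in $\tau$. Differentiate (16) and apply the principle to $h=e^{-\Lambda}\partial_a\Lambda$. This gives $\partial_az>0$. For $a<0$, the same argument applied to $-h$ gives $\partial_az<0$.

At $a=0$, $\phi_i=W_x/(W_x+W_y)$ is independent of $(W_x+W_y,W_z)$, and hence of $z_i$. So $\phi(0,s)=\phi_0$ for every $s$. Since $\partial_a\phi>0$, Eq. (9) shows that $\Gamma$ has the sign of $\phi-\phi_0$ everywhere. This proves (S1).

By (8), $\phi$ decreases in $s$ when $a>0$ and increases in $s$ when $a<0$. In both cases it tends to $\langle\phi_i\rangle$ as $s\to\infty$. Thus (10) holds with $\psi=2|\langle\phi_i\rangle-\mathbf 1_{a>0}|$. This function tends to zero at $\pm\infty$, and

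$$\int\psi\,da=2\big\langle\log(1+c_i/d_i)+\log(1+d_i/c_i)\big\rangle<\infty.$$

**Step 2: proof of (S2).** If $\theta_x=\theta_y$, then $Z_x=Z_y$. By symmetry, it remains to treat $\theta_x<\theta_y$.

Equations (16) hold for $Z_x$ and $Z_y$, with $\Lambda$ replaced by $\Lambda_x=\theta_x\lambda(\tau+u)$ and $\Lambda_y=\theta_y\lambda(\tau+w)$, for suitable $u$ and $w$. Equality of the two values of $s$ forces $u>w$. The ratio $\Lambda_x/\Lambda_y$ then decreases strictly in $\tau$. The principle, applied to $h=e^{-\Lambda_y}-e^{-\Lambda_x}$, gives $Z_x>Z_y$.

**Step 3: proof of (S3).** If $\phi_0=\phi^*=1/2$, then $H$ and $z$ are even in $a$, so $z_+=z_-$.

Otherwise, assume $\phi_0\le\min(\phi^*,1/2)$. Take a matched pair and let $L=a_+-a_->0$. Equality of $H$ gives $b_+-b_-=\phi^*L$. Hence

$$u_+-u_-=(1-\phi^*)L,\qquad w_--w_+=\phi^*L.$$

Define

$$M=\theta_x\mathbf 1_{[u_-,u_+]}-\theta_y\mathbf 1_{[w_+,w_-]},\qquad \overline M(\zeta)=\int_\zeta^\infty M.$$

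The function $\overline M$ is not identically zero, since that would require $\theta_x=\theta_y$ and $\phi^*=1/2$. Integrating by parts,

$$F(\tau):=\Lambda_+(\tau)-\Lambda_-(\tau)=\int\lambda'(\tau+\zeta)M(\zeta)\,d\zeta=\int\lambda''(\tau+\zeta)\overline M(\zeta)\,d\zeta.$$

The two thresholds of the theorem now enter separately.

- Since $\phi_0\le\phi^*$, we have $\overline M(-\infty)=L(\theta_x+\theta_y)(\phi_0-\phi^*)\le0$.
- Since $\phi_0\le1/2$, we have $M\le0$ on $[w_+,w_-]$. Elsewhere $M\ge0$.

So $\overline M$ is non-positive to the left of $[w_+,w_-]$, non-decreasing on this interval, and non-negative to its right. There is therefore a point $\zeta_0$ such that $(\zeta-\zeta_0)\overline M(\zeta)\ge0$ for all $\zeta$.

For $\tau_1<\tau_2$, the positive ratio $\beta(\zeta)=\lambda''(\tau_2+\zeta)/\lambda''(\tau_1+\zeta)$ is strictly decreasing. Consequently,

$$F(\tau_2)-\beta(\zeta_0)F(\tau_1)=\int\big(\beta(\zeta)-\beta(\zeta_0)\big)\lambda''(\tau_1+\zeta)\overline M(\zeta)\,d\zeta<0.$$

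Thus $F(\tau_1)\le0$ implies $F(\tau_2)<0$. The function $h=e^{-\Lambda_-}-e^{-\Lambda_+}$ has the sign of $F$, and $\int e^{-\theta_z\lambda}h=0$ because the two states have the same $s$. The principle and (16) give $1-z_+<1-z_-$.

This proves (S3), and with it Theorem 1. ∎

### D: proof of Theorem 3

For $0<p_-<p_+<1$, let $\bar p$ be the midpoint of $[p_-,p_+]$. Let $\hat p$ be the mean of $p$ on this interval under the weight $dp/(p(1-p))$. Pairing points symmetric about $\bar p$ shows that

$$\hat p-\bar p\ \text{ has the sign of }\ \bar p-\tfrac12.\tag{17}$$

In particular, $\bar p$ lies between $1/2$ and $\hat p$.

**(a) Two groups.** If $q_{x,y}=1$, then $\phi_1=\phi_2$. So $\partial_az=0$ by (9), and Theorem 2(c) applies.

Otherwise, Eq. (5) is equivalent to

$$\phi_0=\frac{\langle c_i\rangle(d_2-d_1)}{c_1d_2-c_2d_1},\qquad 1-\phi_0=\frac{\langle d_i\rangle(c_1-c_2)}{c_1d_2-c_2d_1}.$$

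These expressions do not depend on how the groups are numbered. Number them so that $c_1d_2>c_2d_1$, that is, $\phi_1>\phi_2$. Put

$$S=\langle c_i\rangle e^a+\langle d_i\rangle,\qquad p=\langle c_i\rangle e^a/S.$$

By (9), $\partial_az$ has the sign of $z_2-z_1$. This is the sign of $(c_1-c_2)e^a-(d_2-d_1)$, and hence of $p-\phi_0$.

If $\phi_0\le0$ or $\phi_0\ge1$, this sign is constant, and Theorem 2(c) gives phase I or phase II. If $0<\phi_0<1$, then on the line $p=\phi_0$ we have $z_1=z_2$, and therefore $\phi=p=\phi_0$. In every case $\Gamma$ has the sign of $\phi-\phi_0$, which proves (S1).

Now let $\alpha=1/2$ and $0<\phi_0<1$. The two numbers $(c_ie^a+d_i)/S$ are affine in $p$, have sum $2$, and coincide only at $p=\phi_0$. They therefore equal $1\pm\kappa(p-\phi_0)$ for some $\kappa\ne0$.

It follows that $z$ and $b-\log S$ depend only on $s$ and $|p-\phi_0|$. By the sign of $\partial_az$, $z$ increases strictly with $|p-\phi_0|$. Comparing the limits $p\to1$ and $p\to0$ proves (S2).

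For (S3), assume $\phi_0\le\min(\phi^*,1/2)$ and take a matched pair $p_-<p_+$. If $p_-\ge\phi_0$, then $z_+>z_-$ by monotonicity. This case does not arise when $\phi_0=\phi^*$, because $\phi<\phi^*$ at $p_-$.

If $p_-<\phi_0$, let $\tilde p=2\phi_0-p_-\in(\phi_0,1)$. At the same $s$, we have $z(\tilde p)=z_-$ and

$$H(\tilde p)-H(p_-)=\int_{p_-}^{\tilde p}\frac{p-\phi^*}{p(1-p)}\,dp.$$

If $\phi_0=\phi^*=1/2$, this vanishes, so $p_+=\tilde p$ and $z_+=z_-$. Otherwise it is negative by (17). Strict convexity of $H$ in $a$ then gives $\tilde p<p_+$, and so $z_+>z_-$.

**(b) Similar groups.** Translating $(a,b)$, we may assume $\bar c=\bar d=1$. Put $p=e^a/(1+e^a)$. All error terms below are uniform in $(a,s)$.

The log-odds of $\phi_i$ equal $a+\varepsilon(\xi_i-\eta_i)$. Those of $z_i$ equal a common term minus $\varepsilon\chi_i+O(\varepsilon^2)$, where $\chi_i=p\xi_i+(1-p)\eta_i$. The geometric mean $e^{-s}$ lies between the smallest and the largest $z_i$. The mean value theorem therefore gives

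$$1-z_i=(1-e^{-s})(1+O(\varepsilon)),\qquad \phi=p+O(\varepsilon),$$

$$z_i-z_j=-\varepsilon e^{-s}(1-e^{-s})\big[\chi_i-\chi_j+O(\varepsilon)\big],$$

$$\phi_i-\phi_j=\varepsilon p(1-p)\big[(\xi_i-\eta_i)-(\xi_j-\eta_j)+O(\varepsilon)\big].$$

With $V=\operatorname{Var}(\xi-\eta)>0$, we have $\operatorname{Cov}(\chi,\xi-\eta)=V(p-\phi_0)$. Equation (9) becomes

$$\partial_pz=\varepsilon^2Ve^{-s}(1-e^{-s})^2\big[p-\phi_0+O(\varepsilon)\big].\tag{18}$$

At the fixed point $p=\phi^*+O(\varepsilon)$, which gives (S1) for small $\varepsilon$. Integrating (18) over $0<p<1$ gives (S2).

For a matched pair, (18) shows that $z_+-z_-$ has the sign of $\bar p-\phi_0+O(\varepsilon)$. Equality of $H$ means $\int_{a_-}^{a_+}(\phi-\phi^*)\,da=0$. Since $da=dp/(p(1-p))$, this gives $\hat p=\phi^*+O(\varepsilon)$. By (17), $\bar p$ lies between $1/2$ and $\phi^*+O(\varepsilon)$. As $\phi_0\notin\{\phi^*,1/2\}$, (S3) holds for all matched pairs once $\varepsilon$ is small. ∎

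### E: proof of Proposition 4

**(a)** As functions of $(a,b)$, the fractions $x_i,y_i,z_i$ have first and second derivatives bounded independently of $i$. By the law of large numbers and equicontinuity, the vector field (3) for $k$ groups converges almost surely to the Dirichlet one, in $C^1$ on compact sets.

In the first case, the Dirichlet trajectory from $(0,0)$ converges to a hyperbolic sink, by Theorem 1 and (S1). Under small $C^1$ perturbations, a fixed neighborhood of this sink is attracted to a nearby sink. For large $k$, the trajectory enters that neighborhood, by continuous dependence over a finite time.

In the second case, choose $A$ so that $|\log c_i|,|\log d_i|\le A$ with probability greater than $1-\delta/2$. Outside a suitable compact set $K$, the smallest of the numbers $a,0,b$ lies far below the largest. The corresponding strategy then has fraction less than $\delta/2$ in all such groups. So, for large $k$, $\min(x,y,z)<\delta$ outside $K$.

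The Dirichlet trajectory from $(0,0)$ is non-constant, since $\phi_0\ne\phi^*$, and so it escapes. It therefore completes a turn that surrounds $K$ and ends at a lower level than it began. Closed by a transversal segment of $\mathcal N^-$, this turn is a Jordan curve whose interior the trajectory never enters again. The same configuration, with the same curve $\mathcal N^-$, persists for large $k$. The trajectory thus eventually stays outside $K$.

**(b)** Write $X_i=(x_i,y_i,z_i)$ and $X=\langle X_i\rangle$. In group $i$, a player switches from strategy $\mu$ to strategy $\nu$ at rate $[(1-\rho)X_i^\nu+\rho X^\nu](P^\nu-P^\mu)_+$. Averaging inflows and outflows gives

$$\dot X^\nu=\sum_{\mu\ne\nu}\big[(1-\rho)\langle X_i^\nu X_i^\mu\rangle+\rho X^\nu X^\mu\big](P^\nu-P^\mu).\tag{19}$$

Let $Y=(X_i)_i$ be the full state, $Y^*$ the given rest point, and $e=X-X^*$. Payoff differences vanish at $e=0$. Hence

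$$\dot e=J_\rho e+O\big(|e|\,|Y-Y^*|\big),\qquad |\dot Y|\le C|e|,$$

where $J_\rho=(1-\rho)J_0+\rho J_1$ acts on the plane of vectors with zero sum.

By (19), $J_\rho$ is the product of a graph Laplacian with positive weights, which is positive definite on this plane, and a payoff Jacobian that does not depend on $\rho$. So $\det J_\rho$ has the sign of $\det J_0$. The matrix $J_0$ is similar to the Jacobian of Theorem 2(a), so $\det J_0>0$ and $\operatorname{tr}J_0<0$. The matrix $J_1$ corresponds to a single group, for which $\Gamma=0$, so $\operatorname{tr}J_1=0$. Thus both eigenvalues of $J_\rho$ have negative real part for every $\rho<1$.

The classical Lyapunov–Malkin argument now applies. A quadratic Lyapunov function for $J_\rho$ gives $|e(t)|\le C|e(0)|\exp(-t/C)$ as long as $Y$ remains near $Y^*$. During that time, $Y$ travels a total distance of at most $C|e(0)|$. If it starts close enough, it therefore remains near $Y^*$ forever and converges, with $e\to0$.

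The neighborhood can be chosen uniformly for $\rho\le1/2$. The last assertion follows from continuous dependence on $\rho$ over a finite time. ∎
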